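# Convergence to Wrong Estimates in a Distributed Algorithm for Networked Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gaussian belief propagation (BP) and its extension to non-symmetric linear systems give the exact solution at any fixed point of their messages. This paper shows that convergence of the beliefs gives no such guarantee. We construct a non-symmetric system, arbitrarily close to generalized diagonal dominance, on which all precisions stay positive and converge to positive limits, and the estimates converge exponentially to a wrong vector. If one-way edges are allowed and closeness to dominance is not required, the estimates can converge for every right-hand side and be wrong for almost every one. For symmetric matrices, positive precisions rule out wrong limits. Positive definiteness does not: for some positive definite systems with a single loop, the estimates become constant at a wrong value while the precisions oscillate. All examples use the standard initialization. They are finely tuned and assume exact real arithmetic.**

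## I. Introduction

Many estimation problems over a network reduce to a sparse linear system $Ax=b$, in which each node holds one equation and needs one unknown. Gaussian BP solves symmetric systems by passing messages between neighbors. Zhang, Cai and Fu [1], [2] and Fanaskov [3] extended it to non-symmetric systems. It is shown in [1], [2] that under generalized diagonal dominance the precision messages stay positive and the estimates converge to $A^{-1}b$. Convergence rates are given in [1], [4].

Without dominance the algorithm may diverge, but its limit, when there is one, is generally trusted; see for instance [5]. The basis for this is the theorem of Weiss and Freeman [6] that fixed points of the messages give exact means. Fanaskov [3] proved the same for non-symmetric matrices. For symmetric models with positive precisions, Malioutov, Johnson and Willsky [7] showed that the precisions are monotone, and Su and Wu [8] characterized the convergence of the beliefs. A node, however, reports only its belief, which consists of an estimate and a precision. It is natural to ask whether the theorem of [1] can be improved so that dominance is needed only for convergence, with correctness following automatically.

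We show that it cannot, even if every precision is positive and converges. Theorem 1 confirms the expected conclusion when $a_{ij}$ and $a_{ji}$ have the same sign and the precisions are positive. Theorem 2 shows that the non-symmetric algorithm loses this property just beyond generalized diagonal dominance. Theorem 3 uses one-way edges to obtain convergence for all right-hand sides. Theorem 4 shows that positivity cannot be dropped from Theorem 1, even for a valid Gaussian model. In each example some messages fail to converge, so there is no conflict with [3], [6]. We know of no earlier example in which the estimates of this algorithm converge to a wrong vector.

## II. Problem Formulation and Preliminaries

Let $A=\{a_{ij}\}$ be real and invertible, and let $x^*=A^{-1}b$. Nodes $i\ne j$ are neighbors if $a_{ij}\neq0$ or $a_{ji}\ne0$, and $\mathcal N_i$ is the set of neighbors of $i$. Put $w_{ij}=a_{ij}a_{ji}$. An edge is *two-way* if $w_{ij}\ne0$ and *one-way* otherwise. All edges are two-way in [1], while [2]–[4] allow both kinds. We use one-way edges only in Theorem 3.

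For $A$ with unit diagonal, let $\bar R$ be the entrywise absolute value of $I-A$. Generalized diagonal dominance is equivalent to $\rho(\bar R)<1$, where $\rho$ is the spectral radius [1], [7].

Scaling the rows and columns of a system by positive numbers only rescales the variables of the algorithm by positive numbers. We therefore construct matrices with positive diagonal, and at the end replace $a_{ij}$ by $a_{ij}/\sqrt{a_{ii}a_{jj}}$ and $b_i$ by $b_i/\sqrt{a_{ii}}$.

## III. Main Result

We first recall the algorithm and prove three lemmas. The positive result and the three counterexamples follow.

### A. Distributed Algorithm

We write $p_{ij},e_{ij},S_i,B_i$ for the variables called $a_{i\to j},b_{i\to j},\tilde a_i,\tilde b_i$ in [1].

**Algorithm 1** ([1]). Set $y_{ij}(0)=r_{ij}(0)=0$. At iteration $k=0,1,\dots$, each node $i$ computes, for $j\in\mathcal N_i$,

$$S_i(k)=a_{ii}+\sum_{v\in\mathcal N_i} y_{iv}(k),\qquad B_i(k)=b_i+\sum_{v\in\mathcal N_i} r_{iv}(k),\qquad \hat x_i(k)=\frac{B_i(k)}{S_i(k)},\tag{1}$$

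$$p_{ij}(k)=S_i(k)-y_{ij}(k),\qquad e_{ij}(k)=B_i(k)-r_{ij}(k).\tag{2}$$

It sends $p_{ij}(k)$ and $e_{ij}(k)$ to node $j$, which forms

$$y_{ji}(k+1)=-\frac{w_{ij}}{p_{ij}(k)},\qquad r_{ji}(k+1)=-\frac{a_{ji}e_{ij}(k)}{p_{ij}(k)}.\tag{3}$$

**Definition 1.** *The precisions are the numbers $p_{ij}(k)$ and $S_i(k)$. A run is well defined if no precision is zero, and positive if all of them are positive. In a driven run, $a_{ii}$ and $b_i$ in (1) are replaced by given sequences $\delta_i(k)$ and $u_i(k)$. We call $u$ the input.*

The precisions do not depend on the input. Once they are fixed, the equations for $(u,r,B,e)$ are linear. By a *solution* we mean a sequence satisfying these equations, with any initial values. Two applications of (2)–(3) give

$$r_{ij}(k+2)=g_{ij}(k)\big(r_{ij}(k)-B_i(k)\big)-a_{ij}\big(1-g_{ij}(k)\big)\hat x_j(k+1),\tag{4}$$

$$g_{ij}(k):=\frac{w_{ij}}{p_{ij}(k)\,p_{ji}(k+1)}=1-\frac{S_j(k+1)}{p_{ji}(k+1)}.\tag{5}$$

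**Lemma 1.** *Let $x(k)$ be vectors with $x(k+2)=x(k)$. There is a solution with estimates $\hat x(k)=x(k)$ and input $u_i(k)=\delta_i(k)x_i(k)+\sum_{j\ne i}a_{ij}x_j(k-1)$.*

*Proof.* Take $r_{ij}(k)=y_{ij}(k)x_i(k)-a_{ij}x_j(k-1)$. Then $B_i(k)=S_i(k)x_i(k)$ and $e_{ij}(k)=p_{ij}(k)x_i(k)+a_{ij}x_j(k-1)$, and (3) holds. ∎

**Lemma 2.** *If $p_{ij}(k)=p_{ij}(k-2)=p$, then*

$$\hat x_i(k)+\frac{a_{ij}}{p}\,\hat x_j(k-1)=\frac{e_{ij}(k-2)}{p}+\frac{e_{ij}(k)-e_{ij}(k-2)}{S_i(k)}.\tag{6}$$

*Proof.* Put $P=p_{ji}(k-1)=S_j(k-1)+w_{ij}/p$. Then $S_i(k)=p-w_{ij}/P=pS_j(k-1)/P$, and

$$B_i(k)=e_{ij}(k)-\frac{a_{ij}B_j(k-1)}{P}-\frac{w_{ij}e_{ij}(k-2)}{pP}.$$

Dividing by $S_i(k)$ gives (6). ∎

The next lemma turns a driven run on a graph, called the *core*, into an ordinary run.

**Lemma 3.** *Consider a well-defined driven run with $\delta_i(0)>0$ and $\inf_{i,k}|S_i(k)|>0$, in which $\delta(k)$ and $u(k)$ are constant for $k\ge K\geq2$. Suppose the core matrix $A^\circ$ with diagonal $\delta(K)$ is invertible. Then paths can be attached to the core to give an invertible system $Ax=b$ with the following properties.*

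1. *Its run is well defined and agrees with the driven run on the core. The core part of $x^*$ is $(A^\circ)^{-1}u(K)$.*
2. *Each of these properties passes from the core to the whole run: positivity; exponential convergence of the precisions to positive limits; eventual periodicity of the precisions; exponential convergence of the estimates; eventual constancy of the estimates.*
3. *If $A^\circ$ is symmetric positive definite and $\delta_i(0)>\dots>\delta_i(K)$ for all $i$, then $A$ is symmetric positive definite.*
4. *For a family of runs with the same $A^\circ$ and $K$, in which every $\delta_i(0)\to\infty$ while the later $\delta_i(k)$ stay bounded, the normalized matrices satisfy $\limsup\rho(\bar R)\le1$.*

*Proof.* Let $d(0)>\dots>d(K)$, with $d$ constant afterwards. We claim that some attached path of $K$ nodes, with unit diagonal and symmetric entries, contributes $d(k)-d(0)$ to $S_i(k)$. Give its first edge the product $W=d(0)-d(1)$. Its first node must then send the precisions $W/(d(0)-d(k+1))$ to $i$. These are positive, start at 1 and decrease strictly for $K-1$ steps, so the claim follows by induction. The path's own matrix is positive definite, because its pivots in elimination from the far end are positive.

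Set $a_{ii}=\delta_i(0)$. If $\delta_i$ decreases strictly up to $K$, use $d=\delta_i$. Otherwise write $\delta_i=d-d'$, where $d'(k)=-C\min(k,K)$ and $C$ is large enough that $d$ decreases strictly. Attach one path for $d$ and one for $d'$, and negate one entry on the first edge of the latter.

Now replace each path by $m$ copies, dividing both entries on the first edge by $\sqrt m$. The precisions on the core do not change. A core node sends $S_i(k)+O(1/m)$ into each path, uniformly in $k$. Hence the precisions computed on each path are uniformly within $O(1/m)$ of those of the isolated path. The latter take finitely many values, all positive. We fix $m$ large.

Set $b_i=u_i(0)$. The entry of $b$ at distance $l$ along a path first affects $B_i$ at iteration $l$, with a nonzero coefficient. So the entries on one path can be chosen successively to produce $u_i(1),\dots,u_i(K)$. Messages directed toward the core are constant from iteration $K-1$ on. Eliminating the paths leaves the system $A^\circ x=u(K)$. This proves 1) and 3). The uniform estimate above proves 2) for the precisions, and Lemma 2 proves it for the estimates.

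For 4), normalize the diagonal. The core entries tend to zero. So do the entries on the first edges of the paths for $d'$, and on the second edges of the paths for $d$, whose product is $(d(1)-d(2))/(d(0)-d(2))$. These entries form a matrix whose spectral norm tends to zero uniformly in $m$. The rest of $\bar R$ is symmetric and block diagonal. Its blocks are stars of norm $\sqrt{W/\delta_i(0)}\to1$, and blocks from positive definite paths, which have norm less than 1. ∎

### B. Correctness for Symmetric Signs

The following result allows $S_i(k)$ to tend to zero and assumes nothing about the messages $e_{ij}$. Its proof starts from the monotonicity used in [7].

**Theorem 1.** *Let $A$ have unit diagonal and $w_{ij}>0$ on every edge. If the run is positive and $\hat x(k)$ converges, then its limit is $x^*$.*

*Proof.* We may assume that the graph is connected. By induction, $p_{ij}(k)$ and $S_i(k)$ are non-increasing. Since $S_j(k+1)>0$, we have $w_{ij}<p_{ij}(k)\le1$. Denote the limits by $p^*_{ij}>0$ and $S_i^*\ge0$.

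We claim that $\sum_kS_j(k)=\infty$ for all $j$. By (5), the $S^*_j$ are all positive or all zero, and only the second case needs proof. In that case $p^*_{ij}p^*_{ji}=w_{ij}$. The graph also has a loop, since on a tree the precisions are eventually constant. Put $d_{ij}=p_{ij}-p^*_{ij}\geq0$. For distinct $i,l\in\mathcal N_j$,

$$S_j(k+1)\ \ge\ d_{jl}(k+1)\ \ge\ \frac{p^*_{ji}\,d_{ij}(k)}{p^*_{ij}+d_{ij}(k)}.$$

The outer inequality holds also when $j$ is a leaf. When $d_{ij}(k)>0$, it follows that

$$\frac1{d_{jl}(k+1)}\le \frac{p^*_{ij}}{p^*_{ji}}\cdot\frac1{d_{ij}(k)}+\frac1{p^*_{ji}}.$$

Orient a loop so that the product of the ratios $p^*_{ij}/p^*_{ji}$ along it is at most 1. On its edges $d_{ij}(0)>0$, so $1/d_{ij}(k)=O(k)$ there. Following shortest paths out of the loop gives $1/S_j(k)=O(k)$ at every node. This proves the claim.

Let $x$ be the limit of the estimates, and subtract the solution that Lemma 1 gives for the constant vector $x$. The new solution has input $b-Ax$, and its estimates tend to zero. Fix $i,j$ and a parity of $k$, and write $g_k=g_{ij}(k)\in(0,1)$. The claim, monotonicity and (5) give $\prod g_k=0$. They also give $S_i(k)\le1-g_{ji}(k-1)\le1-g_{k-2}$. Hence (4) yields

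$$|r_{ij}(k+2)|\le g_k|r_{ij}(k)|+o(1)\,(1-g_k)+o(1)\,(1-g_{k-2})g_k .$$

When this is iterated, both $o(1)$ terms are summed against weights of the form $(1-g_k)g_{k+2}g_{k+4}\cdots g_n$. These weights sum to at most 1, and each tends to zero as $n\to\infty$. Thus $r_{ij}(k)\to0$. Since $B_i(k)\to0$ as well, (1) gives $b-Ax=0$. ∎

### C. A Wrong Limit with Positive Precisions

**Theorem 2.** *For every $\varepsilon>0$ there are an invertible matrix $A$ and a vector $b$ with the following properties.*

1. *$A$ has unit diagonal, all edges are two-way, and $\rho(\bar R)<1+\varepsilon$. The graph is $K_{2,3}$ with paths attached.*
2. *The run is positive, and every precision converges exponentially to a positive limit.*
3. *$\hat x(k)$ converges exponentially to a vector different from $x^*$.*

The idea is to let two messages of size $2^n$ travel around a loop in opposite directions and cancel in the beliefs. The precisions approach their limits at rate $2^{-n}$, so the cancellation leaves a constant. On that loop, the limiting precisions take the second root of the quadratic fixed-point equation of each edge. Such branches are studied for symmetric models in [9].

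*Proof.* The core has *hubs* 1, 2 and *middle nodes* 3, 4, 5, with

$$A^\circ=\begin{pmatrix}-2&0&-2&-2&-2\\0&4/3&-2&-2&112/9\\1&1&-1&0&0\\1&1&0&-1&0\\1&1&0&0&13/3\end{pmatrix},\qquad\det A^\circ=\frac{248}{9}.\tag{7}$$

With this diagonal the precisions have the following equilibrium, in which $p_{ij}=p_{ji}$:

$$S_i=3,\qquad p_{13}=p_{14}=p_{23}=p_{24}=1,\qquad p_{15}=2,\qquad p_{25}=\tfrac{16}3.\tag{8}$$

We build a driven run in which nodes 3 and 4 always have equal precisions.

*Step 1: reaching the equilibrium.* Let $\delta_i(0)=M\ge10^4$. At later iterations we may prescribe $S_i(k)$ and define $\delta_i(k)$ from (1). Take $S_i(1)=10^4$ at all nodes, and $S_i(2)=10^4$ at the middle nodes. For $k=2,3$, every contribution $y$ received by a hub then has modulus below $0.002$.

At each of these two iterations, let both hubs send a common precision $\sigma$ to nodes 3 and 4. They then send $\sigma+\theta_1$ and $\sigma+\theta_2$ to node 5, where $|\theta_1|,|\theta_2|<0.004$ do not depend on $\sigma$. By the intermediate value theorem, we can choose $\sigma\in(4,5)$ so that

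$$y_{51}(k+1)-y_{52}(k+1)=\frac2{\sigma+\theta_1}+\frac{112/9}{\sigma+\theta_2}=\frac{10}3 .$$

Take $S_3(k+1)=S_4(k+1)=1+2/\sigma$ and $S_5(k+1)=2+y_{51}(k+1)$. The middle nodes then send the values (8) at iterations 3 and 4. With the diagonal of $A^\circ$ used at the hubs from iteration 4, and at the middle nodes from iteration 5, the run stays at (8). All precisions are positive, and the $\delta_i(k)$ with $k\ge1$ stay bounded as $M\to\infty$.

*Step 2: the dynamics near the equilibrium.* Suppose a hub sends $1+X$ to nodes 3 and 4, and its equilibrium value plus $Z$ to node 5. These two numbers alone determine what the other hub sends two iterations later. In either direction, (1)–(3) give

$$X'=\frac{4X}{1-X}-\frac{7Z}{32+13Z},\qquad Z'=\frac{8X}{1-X}.\tag{9}$$

The precision messages thus split into four independent *strands*, according to the time modulo 4 at which they leave hub 1.

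The Jacobian of (9) at the origin has eigenvalues $1/2$ and $7/2$. By the stable manifold theorem and Koenigs' linearization theorem, there is an analytic curve $(X(s),Z(s))$ through the origin on which (9) acts as $s\mapsto s/2$. Normalize it by $X=s+\kappa s^2+O(s^3)$. Then $Z=16s+32(\kappa+1)s^2+O(s^3)$. The second-order terms of (9) give $\kappa/4=-3(\kappa+1)+91/4$, so $\kappa=79/13$.

Now add $\alpha$ to $\delta_1(6)$ and $\delta_1(7)$, and add $\beta$ to $\delta_2(8)$ and $\delta_2(9)$. This changes two strands in the same way and leaves the other two at equilibrium. At the origin, the derivatives of the pair $(X,Z)$ sent by hub 2 at iteration 8 are $(4-\frac7{32},8)$ in $\alpha$ and $(1,1)$ in $\beta$. These are independent, so we can make the pair equal to $(X(s_0),Z(s_0))$ for any small $s_0\neq0$. The run remains positive and converges exponentially to (8).

Put $s_n=2^{-n}s_0$ and $q_n=1+X(s_n)$. At iterations $9+2n$ and $10+2n$, node 3 receives the precision $q_n$ from one hub and $1$ from the other. At these iterations $S_3=1+2/q_n$.

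*Step 3: the estimates.* Use inputs with $u_4=-u_3$ and $u_1=u_2=u_5=0$. The messages $e$ from nodes 3 and 4 are then opposite, so $B_1=B_2=B_5=0$ at all times.

Fix one of the two time sequences $9+2n$ and $10+2n$. Let $U_n$ and $V_n$ be the contributions $r$ that node 3 receives along the perturbed and the unperturbed strand, and let $v_n$ be its input. Each hub returns to node 3 the contribution of node 4, so

$$U_{n+1}=h_n(U_n+v_n),\qquad V_{n+1}=2(V_n+v_n),\qquad h_n=\frac{2q_n}{(2-q_n)\,q_{n+1}}.\tag{10}$$

We have $h_n=2+3s_n+O(s_n^2)\ne2$. The inputs $v_n$ and $v_{n+1}$ enter $(U_{n+2},V_{n+2})$ through the independent vectors $(h_nh_{n+1},4)$ and $(h_{n+1},2)$. Hence two inputs can produce any pair of values.

For zero input, (10) has the solution

$$U_n=\frac{2^n}{q_n}\prod_{l\ge n}(2-q_l),\qquad V_n=-2^n.\tag{11}$$

On both time sequences, choose $v_0,v_1$ so that (11) holds for $n\geq2$, and set all other inputs to zero. Expanding the product gives

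$$2^{-n}U_n=1-3s_n+\big(2+\tfrac73(1-\kappa)\big)s_n^2+O(s_n^3).$$

Therefore

$$\hat x_3=-\hat x_4=\frac{U_n+V_n}{1+2/q_n}=-s_0\Big(1+\frac{154}{39}s_n+O(s_n^2)\Big).\tag{12}$$

The core estimates converge exponentially to $(0,0,-s_0,s_0,0)$. The final input is zero, so the correct answer on the core is zero. Lemma 3, with $M$ large, completes the proof. ∎

### D. Convergence for Every Right-Hand Side

Theorem 2 concerns one vector $b$. One-way edges remove this restriction.

**Theorem 3.** *There is an invertible matrix $A$ with unit diagonal, whose graph has some one-way edges, with the following properties. The run is positive, and every precision converges to a positive limit. For every $b$, the estimates converge exponentially. The limit equals $A^{-1}b$ only for $b$ in a proper linear subspace.*

*Proof.* Start with the matrix of Theorem 2 before normalization. We add a subnetwork that reads the core for a finite time and then projects its state $r(k)\in\mathbb R^{12}$ onto the solution (11).

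Call a solution on the core *free* if its input is zero. Free evolution is invertible, because all core edges are two-way and all core nodes have degree at least 2. Every solution splits into parts that are symmetric and antisymmetric under the exchange of nodes 3 and 4. By (5) and (8),

$$g_{13},\,g_{23}\to-2,\qquad g_{15}\to-\tfrac12,\qquad g_{25}\to\tfrac7{16}.\tag{13}$$

*Step 1: a free solution with $\hat x(k+2)=\hat x(k)$ for all large $k$ is zero.* In the antisymmetric part, on each time sequence, the estimates are bounded only for multiples of (11). By (12), they are eventually constant only for the zero multiple.

From the symmetric part, subtract the solution of Lemma 1 with the same estimates. For large $k$ the difference has $B=0$ and an input $u$ of period 2. At a hub $i$,

$$2r_{i3}(k)+r_{i5}(k)+u_i(k)=0,\qquad r_{ij}(k+2)=g_{ij}(k)r_{ij}(k).$$

Write the first equation at times $k,k+2,k+4$. By (13), the coefficient matrix tends to a Vandermonde matrix with three distinct nodes. So $r_{i3}$ and $r_{i5}$ vanish for large $k$. It follows that all $r$ and all $u$ of the difference vanish.

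By the formula in Lemma 1, $\hat x(k)+\hat x(k+1)$ is then in the kernel of $A^\circ$. Likewise, $\hat x(k)-\hat x(k+1)$ is in the kernel of $A^\circ$ with its off-diagonal entries negated. The latter matrix is similar to $A^\circ$, because the core is bipartite. Hence $\hat x=0$, and the symmetric part is zero.

*Step 2: after any given time, finitely many inputs can produce any state.* The antisymmetric part was treated after (10). For the symmetric part, we may prescribe $B$ in place of $u$. Start from the zero state, and let $B$ vanish except for $B_i(k)$ and $B_i(k+2)$ at a hub $i$. Only the edges at $i$ are affected. By (4) and (13), for large $k$ these two values produce any pair $(r_{i3},r_{i5})$ at time $k+4$. Doing this at both hubs, for two consecutive values of $k$, sets all eight symmetric coordinates.

*Step 3: a switch.* Let $i,j$ be core nodes, $k_1\ge2$ and $k_2\ge k_1+3$. We construct a subnetwork that adds any chosen multiple of $\hat x_i(k_1)-\hat x_i(k_1-2)$ to $u_j(k_2)$. Apart from this pulse, its contribution to $u_j(k)$ will be constant for $k\ge3$.

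If $a_{vl}=0$, the entry $a_{lv}$ adds $-a_{lv}\hat x_v(k-1)$ to $B_l(k)$ and does not affect the precisions. A chain of new nodes with unit diagonal, joined by such one-way edges, therefore delays a signal and adds a constant. Put $n=k_2-1$. Use a chain to supply a signal $\sigma(k)$ that equals $\hat x_i(k-n+k_1)$ plus a constant for $k\ge n-k_1$.

For each $m\in\{n-1,n,n+1\}$, take a new path with $m$ edges, unit diagonal and off-diagonal entries $1/2$. Feed $\sigma$ into one of its end nodes $l$, whose neighbor on the path is $l'$. The precisions on this path are positive, and $S_l(k)=\gamma_{\min(k,m)}$, where $\gamma_t=(t+2)/(2t+2)$. By Lemma 2, for $k\geq2$,

$$\hat x_l(k)+\tfrac12\hat x_{l'}(k-1)=b_l+\sigma(k-2)+\frac{\sigma(k)-\sigma(k-2)}{\gamma_{\min(k,m)}}.\tag{14}$$

The $\gamma_t$ are distinct, so there are coefficients $\lambda_m$ with

$$\sum_m\lambda_m=0,\qquad\sum_m\frac{\lambda_m}{\gamma_m}=0,\qquad\lambda_{n-1}\Big(\frac1{\gamma_{n-1}}-\frac1{\gamma_n}\Big)=1.$$

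The corresponding combination of the three expressions (14) is constant, except for the extra term $\sigma(n)-\sigma(n-2)$ at $k=n$. Deliver the chosen multiple of it to $j$ by one-way edges, delaying each $\hat x_{l'}$ through one new node.

In the equations $Ax=b$, row $l$ says that $x_l+x_{l'}/2$ equals $b_l$ plus a term common to the three paths. Since $\sum\lambda_m=0$, the switch contributes to row $j$ only a combination of its own entries of $b$. Thus adding switches keeps $A$ invertible. If their entries of $b$ are zero, they also leave $x^*$ unchanged on the old nodes.

*Step 4: the projection.* Fix $K_1$ so large that the attached paths have settled and (11) holds in Theorem 2. For any $b$, the input to the core is constant for $k\ge K_1$, apart from the pulses. Subtract the solution of Lemma 1 that has this constant input and constant estimates. Until the first pulse, what remains is a free solution. Let $z$ be its state at time $K_1$.

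By Step 1, the differences $\hat x_i(k)-\hat x_i(k-2)$ with $k\geq K_1+2$ determine $z$ linearly. Finitely many of them suffice, and the subtraction does not change them. Let $z^\circ$ be the state given by (11) on both time sequences, and choose a linear functional $\varphi$ with $\varphi(z^\circ)=1$. By Step 2, finitely many later pulses, linear in $\varphi(z)z^\circ-z$, turn the free solution into $\varphi(z)$ times (11). Step 3 implements these pulses.

The core estimates now converge exponentially for every $b$. So do the estimates on the attached paths, by Lemma 2. The same holds in the switches, where each estimate is eventually a fixed affine function of finitely many delayed core estimates.

Take the vector $b$ of Theorem 2, extended by zeros. The core estimates are zero before iteration 9 and $z=z^\circ$, so the switches contribute nothing to the core and the limit is wrong. The difference between the limit and $A^{-1}b$ is thus a nonzero linear function of $b$. ∎

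### E. A Wrong Limit for a Positive Definite Matrix

For symmetric $A$, Algorithm 1 is ordinary Gaussian BP.

**Theorem 4.** *For every $\varepsilon>0$ there are a symmetric positive definite $A$, with unit diagonal and $\rho(\bar R)<1+\varepsilon$, and a vector $b$ with the following properties. The graph is a triangle with paths attached. The run is well defined and its precisions are eventually periodic. For all large $k$, $\hat x(k)$ equals one fixed vector different from $x^*$.*

By Theorem 1, some precisions in this run are negative. The proof represents messages by lines in a plane, and needs three families of lines that meet in triples. We obtain them from the group law of a cubic curve, as in the classical construction of Graf and Sauer [10]. The facts used about cubics are standard [11].

*Proof. Step 1: the lines.* Represent the line $\{f\in\mathbb C:\operatorname{Re}(\bar Nf)=c\}$ by the point $[N:c]$ of the real projective plane. A line passes through the intersection of two non-parallel lines exactly when the three points are collinear. Consider the cubic

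$$F(N,c)=c\,(|N|^2-c^2)-\eta\operatorname{Re}(N^3)=0 .$$

For small $\eta\ne0$ it is smooth. Its two real components are close to $c=0$ and $|N|=|c|$. Take the flex $[\mathrm i:0]$ as the zero of the group law. The reflection $N\mapsto\bar N$ is an involution fixing zero, so it is the group inverse. The rotation $N\mapsto e^{2\pi\mathrm i/3}N$ has no fixed point on the complex curve, so it is a translation of order 3.

Parametrize the component of zero by a group isomorphism $P(t)$, $t\in\mathbb R/\mathbb Z$. Parametrize the other component by $Q(t)=Q(0)+P(t)$, where $Q(0)$ is the point of order 2 near $[1:1]$. Then $Q(s)$, $Q(t)$ and $P(-s-t)$ are collinear.

Up to a constant speed, these parametrizations are the flow of $\mathbf v\times\nabla F(\mathbf v)$ on the unit sphere. This field is continuous in $\eta$. At $\eta=0$ it is rotation invariant and has no zero on the real curve. Hence, for a suitable orientation, as $\eta\to0$,

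$$Q(t)\to[e^{2\pi\mathrm it}:1],\qquad P(t)\to[\mathrm ie^{-\pi\mathrm it}:0].$$

In particular, the rotation adds $1/3$ to $t$. For $j\in\mathbb Z$ and a parameter $s$, define the lines

$$L_j=Q(s+4j/9),\qquad L'_j=Q(-s+4j/9),\qquad [N_j:c_j]=P(-8j/9),$$

where $|N_j|=1$ and $N_j$ is close to $\mathrm ie^{8\pi\mathrm ij/9}$. The points $L_{j-k}$, $L'_{j+k}$ and $[N_j:c_j]$ are collinear for all $j,k$. Increasing an index by 3 applies the rotation, so $c_{j+3}=c_j$. The reflection exchanges $L_j$ with $L'_{-j}$, and gives $N_{-j}=-\bar N_j$ and $c_{-j}=-c_j$. Finally $c_1\ne0$, since the only points of the curve with $c=0$ are $P(0)$ and $P(\pm1/3)$.

*Step 2: the triangle.* Put $f_j=\operatorname{Re}(\bar N_jf)$ and $D_j=\operatorname{Im}(\bar N_jN_{j+1})$, and define

$$a_{j,j+1}=a_{j+1,j}=\frac{\sin(\pi/9)}{D_j},\qquad a^\circ_{j}=-\frac{\sin(\pi/9)\operatorname{Im}(\bar N_{j-1}N_{j+1})}{D_{j-1}D_j}.$$

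The linear relation among three vectors in a plane gives, for all $f$,

$$a_{j,j-1}f_{j-1}+a^\circ_jf_j+a_{j,j+1}f_{j+1}=0.\tag{15}$$

The coefficients have period 3. They define a symmetric matrix $A^\circ$ on the nodes $0,1,2$, invariant under the exchange of nodes 1 and 2. As $\eta\to0$, its off-diagonal entries tend to 1 and its diagonal entries tend to $2\cos(\pi/9)\in(1,2)$. So $A^\circ$ is positive definite for small $\eta$.

Define the message $(p,e)$ from $j$ to $j+1$ at time $k$ by writing $L_{j-k}$ as $pf_j+a_{j,j+1}f_{j+1}=e$. Define the message from $j$ to $j-1$ in the same way from $L'_{j+k}$. These messages depend only on $j$ modulo 3 and $k$ modulo 9. In the limit $\eta=0$,

$$p(k)=\frac{\cos((k+1)\pi/9+2\pi s)}{\cos(k\pi/9+2\pi s)},\qquad S(k)=2p(k)-2\cos\frac\pi9 .$$

Choose a small closed interval of $s$ on which these values are finite and nonzero and $2<p(2)<3$. The same then holds for small $\eta$.

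Eliminating $f_j$ from the equation of a line by the next relation (15) is exactly the update (1)–(3) with zero input. The intersection $f$ of the two lines arriving at node $j$ satisfies $S_j(k)f_j=B_j(k)$, again by (15). It also lies on the line $f_j=c_j$. Thus this solution has zero input and

$$\hat x_j(k)=c_j\quad\text{for all }k.\tag{16}$$

Under the exchange of nodes 1 and 2, its precisions are symmetric and its messages $e$ are antisymmetric.

Let $\Delta(s)=p_{12}(2)-p_{10}(2)$. We claim that $s$ can be chosen with $\Delta\ne0$. The function $\Delta$ is meromorphic in $s$, and advancing time amounts to translating $s$. If $\Delta$ vanished on our interval, we would therefore have $p_{12}(k)=p_{10}(k)$ and $y_{12}(k)=y_{10}(k)$ for all $k$. Then $g_{1j}(k)=-y_{1j}(k+2)/p_{1j}(k)$ would be the same for $j=0,2$.

Subtract the solution of Lemma 1 with estimates $c=(c_0,c_1,c_2)$. The difference has $B=0$ and

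$$r_{10}(k)+r_{12}(k)=(A^\circ c)_1=(a_1^\circ-a_{12})c_1\ne0 .$$

By (4) this forces $g_{10}(k)=1$, which contradicts (5) because $S_0\ne0$. Fix $s$ with $\Delta\neq0$. Note that $\Delta$ is small when $\eta$ is small.

*Step 3: the initialization.* Add to (16) the solution of Lemma 1 for $x=(0,\chi,-\chi)$, with $\chi$ chosen below. The sum has input $A^\circ x$ and estimates $x+c$. We construct a driven run that sends its messages at iteration 2.

Take $\delta_1(0)=\delta_2(0)=M$, $\delta_0(0)=Mw_{01}/w_{12}$ and $u(0)=0$. At iteration 1, each node receives equal contributions from its two neighbors. By the choice of $\delta(1)$ and $u(1)$, it can send any one message $(p,e)$ with $p\neq0$ to both. Let nodes $0,1,2$ send $(\beta,0)$, $(10,10v)$ and $(10,-10v)$, where

$$\frac{w_{12}}{10}-\frac{w_{01}}{\beta}=\Delta .$$

For small $\eta$, $\beta$ is close to 10.

At iteration 2, the choice of $\delta_j(2)$ and $u_j(2)$ shifts both messages of node $j$ equally. So only the differences between these two messages need to be matched. For the precisions, the choice of $\beta$ does this. Let $e_{ij}$ be the messages of (16) at time 2. By antisymmetry, the remaining conditions are

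$$a_{01}v=e_{01}+a_{01}\chi,\qquad -a_{12}v=e_{12}-e_{10}+(\Delta-a_{12})\chi .$$

They have a solution $(v,\chi)$ because $\Delta\ne0$. From iteration 3 on, use the diagonal of $A^\circ$ and the input $A^\circ x$. The estimates then equal $x+c\neq x$.

For large $M$ and small $\eta$, $\delta_j(1)$ and $S_j(1)$ are close to 10. Also $\delta_j(2)$ is close to $p(2)+0.1$, and $S_j(2)$ is close to $p(2)-0.1$. Hence the run is well defined and $\delta_j(0)>\delta_j(1)>\delta_j(2)>a_j^\circ$. By periodicity, $\inf|S_j(k)|>0$. Lemma 3 with $K=3$ completes the proof. ∎

## IV. Example

The cancellation behind Theorem 4 can be checked by hand in a simpler setting, with an indefinite matrix and non-standard initial messages. Take a loop of four nodes, with all diagonal entries and all edge entries equal to 1, and take $b=0$. The matrix has eigenvalues $3,1,1,-1$, so $x^*=0$. In each direction the update is $(p,e)\mapsto(1-1/p,\,-e/p)$. Let every node send the following messages.

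| $k \bmod 3$ | clockwise $(p,e)$ | counterclockwise $(p',e')$ | $S=p+p'-1$ | $B=e+e'$ |
|---|---|---|---|---|
| 0 | $(2,\,-9)$ | $(3,\,13)$ | $4$ | $4$ |
| 1 | $(1/2,\,9/2)$ | $(2/3,\,-13/3)$ | $1/6$ | $1/6$ |
| 2 | $(-1,\,-9)$ | $(-1/2,\,13/2)$ | $-5/2$ | $-5/2$ |

The update maps each row to the next, and the last row to the first. Every node reports the estimate 1 at every iteration.

## V. Conclusion

Under the condition $\rho(\bar R)<1$ of [1], the estimates converge to the correct solution. No larger constant guarantees correctness, even when the estimates are known to converge and all precisions are positive with positive limits. With positive precisions, this failure requires a pair $a_{ij},a_{ji}$ that does not have a common sign. Without them, it occurs for Gaussian BP on a positive definite model. A stopping test should therefore examine the messages or the residual $b-A\hat x$, and not only the beliefs.

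Our examples satisfy exact resonance conditions, and we do not know whether wrong limits can occur on an open set of matrices. It is also open whether Theorem 3 holds without one-way edges.
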